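# Sharp limits on marginal-free copulas for products of dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comonotonic copula maximizes covariance whatever the marginals are. For products of $d\ge3$ variables, the extremal copulas of Blier-Wong and Chen (2026) are computed from the marginals and require a parity condition. We study the loss incurred when the copula must be chosen first, assuming only that the marginals are centred with finite $d$th moments. For $d=3$, we construct one copula that always attains at least the fraction $0.448686\ldots$ of the maximal coskewness, and we prove that this constant is optimal. For $d\ge4$, the best fraction of the maximal expected product is $2^{2-d}(1-e_d)$, where $e_d>0$ and $e_d\sim1/(2d^2)$. Finite families of copulas can guarantee every fraction below $2^{2-d}$ and none above it. The last obstruction persists for marginals that have positive densities and satisfy the parity condition. We also obtain a quantile integral that determines the maximal coskewness within a factor of $2.53$.

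## 1 Introduction

A copula is especially useful as a stress scenario if it remains severe when the marginal distributions are re-estimated. For covariance, such a scenario exists, since comonotonicity is maximal for every pair of marginals (Hoeffding, 1940). The same holds for all supermodular objectives (Tchen, 1980; Puccetti and Wang, 2015). Coskewness behaves differently: three comonotonic symmetric variables have coskewness zero.

For marginals $\boldsymbol F=(F_1,\dots,F_d)$ and a random vector $\boldsymbol U$ distributed according to a copula $C$, write
$$\mu_C(\boldsymbol F)=\mathbb E\prod_{i=1}^dF_i^{-1}(U_i),\qquad M(\boldsymbol F)=\sup_C\mu_C(\boldsymbol F).\tag{1}$$
Extremal expected products are known in several cases. Wang and Wang (2011) and Gladkov and Zimin (2018) treat the minimum for standard uniform marginals. Bernard et al. (2023) prove the universal bound
$$M(\boldsymbol F)\le B(\boldsymbol F):=\int_0^1\prod_{i=1}^dG_i^{-1}(u)\,\mathrm du,$$
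where $G_i$ is the distribution of $|X_i|$ for $X_i\sim F_i$. They also show that a single copula attains this bound for all marginals symmetric about zero. For $d=3$, it is their cross-product copula.

The closest work is that of Blier-Wong and Chen (2026). Under a density assumption, they prove that $B(\boldsymbol F)$ is attained exactly when the marginal sign biases lie in the even-parity polytope, and they construct maximizers. Their result goes well beyond symmetry, but their copulas change with the marginals, and the construction is unavailable when the parity condition fails.

We ask how far both restrictions can be removed. Let $\gamma_d$ be the best fraction of $M(\boldsymbol F)$ that one copula can guarantee for all centred marginals with finite $d$th moments. Hoeffding's theorem says that $\gamma_2=1$. To our knowledge, no positive lower bound was known for any $d\ge3$. Ratios between a fixed coupling and an extremal one also appear in the correlation gap of Agrawal et al. (2012). Their fixed coupling is independence, which gives zero in our problem.

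We make three contributions. First, we determine $\gamma_d$ to second order as $d$ grows. Second, we find $\gamma_3=0.448686\ldots$ exactly and construct an optimal copula. The cross-product copula guarantees exactly $(3-\sqrt2)/4=0.396\ldots$, so it is not optimal. Third, we show that $2^{2-d}$ is the exact limit for finite families of copulas, even when the best member is selected after the marginals are known. The examples behind this limit satisfy the hypotheses of Blier-Wong and Chen. Their construction therefore cannot be replaced by finitely many fixed copulas without a worst-case loss of a factor $2^{d-2}$.

Section 2 reduces the problem to inequalities between events. Sections 3, 4 and 5 give the three results, Section 6 applies them to coskewness, and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Preliminaries

Throughout, $d\ge3$ and $\theta:=2^{2-d}$. Let $\mathcal F_d$ be the set of $d$-tuples of centred distributions with finite $d$th absolute moments. Independence shows that $M\ge0$ on $\mathcal F_d$. Let $E_d$ be the set of sign vectors in $\{-1,+1\}^d$ whose product is $+1$.

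**Definition 1.** The *guarantee* $\gamma(\mathcal C)$ of a finite family $\mathcal C$ of copulas is the supremum of the numbers $\gamma$ such that
$$\max_{C\in\mathcal C}\mu_C(\boldsymbol F)\ge\gamma M(\boldsymbol F)\quad\text{for every }\boldsymbol F\in\mathcal F_d.$$
We write $\gamma(C)=\gamma(\{C\})$ and $\gamma_d=\sup_C\gamma(C)$.

Replacing $X_1$ by $-X_1$ and $U_1$ by $1-U_1$ transfers every result below to the minimization problem.

If all the variables $X_i,X_i'$ have $L^d$ norm at most $r$, telescoping and Hölder's inequality give
$$\Big|\mathbb E\prod_iX_i-\mathbb E\prod_iX_i'\Big|\le d\,r^{d-1}\max_i\|X_i-X_i'\|_d.\tag{2}$$
Thus $\mu_C$ and $M$ are continuous with respect to the $L^d$ distance between quantile functions.

We recall Theorem 1 of Blier-Wong and Chen (2026). Suppose that each $F_i$ has a finite $d$th moment, connected support, and a density that is positive in the interior of that support. Then some coupling attains $B(\boldsymbol F)$ if and only if, for a.e. $u$, the vector with entries $\mathbb P(X_i\ge0\mid|X_i|=G_i^{-1}(u))$ lies in the convex hull of $\{(\boldsymbol 1+\boldsymbol s)/2:\boldsymbol s\in E_d\}$. We call this the *even-parity condition*.

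### 2.2 Reduction to tail events

For $\boldsymbol s\in\{-1,+1\}^d$ and $\boldsymbol p\in(0,1/2]^d$, let $A_i=\{U_i>1-p_i\}$ if $s_i=+1$, and $A_i=\{U_i\le p_i\}$ otherwise. Put
$$\sigma=\prod_is_i,\qquad \xi_i=\mathbf 1_{A_i}-p_i,\qquad \kappa_C(\boldsymbol s,\boldsymbol p)=\sigma\,\mathbb E\prod_i\xi_i.$$
Let $K^\sigma(\boldsymbol p)$ be the supremum of $\sigma\,\mathbb E\prod_i\xi_i$ over all collections of events with probabilities $p_i$.

The next lemma uses Hoeffding's covariance argument. For $d=3$, identity (3) is the cumulant identity of Block and Fang (1988).

**Lemma 1.** For each $\boldsymbol F\in\mathcal F_d$, there is a nonnegative measure $\lambda_{\boldsymbol F}$ such that
$$\mu_C(\boldsymbol F)=\int\kappa_C\,\mathrm d\lambda_{\boldsymbol F}\quad\text{for every copula }C.\tag{3}$$
For $\gamma\ge0$, we have $\gamma(C)\ge\gamma$ if and only if $\kappa_C(\boldsymbol s,\boldsymbol p)\ge\gamma K^\sigma(\boldsymbol p)$ for all $(\boldsymbol s,\boldsymbol p)$.

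*Proof.* The centred variable $X_i=F_i^{-1}(U_i)$ satisfies
$$X_i=\int_{\mathbb R}\big(\mathbf 1_{\{U_i>F_i(x)\}}-(1-F_i(x))\big)\,\mathrm dx.$$
The integral of the absolute value is at most $|X_i|+\mathbb E|X_i|$. The integrand vanishes a.s. if $F_i(x)\in\{0,1\}$. Otherwise it equals $s_i\xi_i$, where $(s_i,p_i)=(+1,1-F_i(x))$ if $F_i(x)\ge1/2$, and $(s_i,p_i)=(-1,F_i(x))$ if not. Hölder's inequality and Fubini's theorem give (3), and sufficiency follows.

For necessity, let $F_i$ be the law of $s_i\xi_i$, which is a nondecreasing function of $U_i$. Then $\mu_C(\boldsymbol F)=\kappa_C(\boldsymbol s,\boldsymbol p)$ and $M(\boldsymbol F)=K^\sigma(\boldsymbol p)$. ∎

Relabel the coordinates so that $p_1\le\dots\le p_d$. With $Y=\prod_{i\ge2}\xi_i$, we have
$$\sigma\,\mathbb E\prod_i\xi_i=p_1\big(\mathbb E[\sigma Y\mid A_1]-\mathbb E[\sigma Y]\big).\tag{4}$$
Define
$$Q_j=\prod_{i\ge j}(1-2p_i),\quad \pi_j^\pm=\frac{1\pm Q_j}2,\quad y_j^+=\prod_{i\ge j}(1-p_i),\quad y_j^-=p_d\prod_{j\le i<d}(1-p_i).$$
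For independent events with probabilities $p_j,\dots,p_d$, the numbers $\pi_j^+$ and $\pi_j^-$ are the probabilities that an even and an odd number of them occur. The number $y_j^\sigma$ is the largest possible value of $\sigma\prod_{i\ge j}\xi_i$. We have $y_j^\sigma\le\pi_j^\sigma$ and, for $j<d$,
$$y_j^\sigma=(1-p_j)y_{j+1}^\sigma,\qquad \pi_j^\sigma=(1-p_j)\pi_{j+1}^\sigma+p_j\pi_{j+1}^{-\sigma}.\tag{5}$$

**Lemma 2.** If $p_1\le\dots\le p_d\le1/2$, then
$$K^\sigma(\boldsymbol p)\le p_1\big[(1-p_2)y_3^\sigma+p_2\pi_3^{-\sigma}\big]\le p_1\pi_2^\sigma.$$

*Proof.* Write $K_j^\sigma=K^\sigma(p_j,\dots,p_d)$, so that $K_d^\sigma=0$. By (4), $K_j^\sigma\le p_j(y_{j+1}^\sigma+K_{j+1}^{-\sigma})$. Downward induction using (5) gives $K_j^\sigma\le p_j\pi_{j+1}^\sigma$ for $j<d$. The last step of the induction is the stated chain. ∎

### 2.3 Parity copulas

We apply the sign–magnitude decomposition of Bernard et al. (2023) and Blier-Wong and Chen (2026) to the ranks. Put
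$$S_i=\operatorname{sign}(U_i-\tfrac12),\qquad V_i=2\min(U_i,1-U_i).$$
Up to reflection, $V_i$ is the symmetric v-transform of McNeil (2021).

We call $C$ a *parity copula* if $\boldsymbol S$ is uniform on $E_d$ and independent of $\boldsymbol V$. Every vector $\boldsymbol V$ with standard uniform marginals defines such a copula through $U_i=\frac12+\frac12S_i(1-V_i)$.

**Lemma 3.** Let $a_i=2p_i$ and $I_i=\mathbf 1_{\{V_i\le a_i\}}$.

1. For every copula, the average of $2^d\kappa_C(\boldsymbol s,\boldsymbol p)$ over $\boldsymbol s\in E_d$ is at most $\mathbb E\prod_iI_i+\mathbb E\prod_i(I_i-a_i)$.
2. For a parity copula, $2^d\kappa_C(\boldsymbol s,\boldsymbol p)=\mathbb E\prod_iI_i+\sigma\,\mathbb E\prod_i(I_i-a_i)$.

*Proof.* Expand the product of the identities $2\xi_i=s_iS_iI_i+(I_i-a_i)$. The average of $\prod_{i\in J}s_i$ over $E_d$ vanishes unless $J$ is empty or contains every index. Averaging over $\boldsymbol s$ and using $\prod_iS_i\le1$ proves the first claim. Averaging over $\boldsymbol S$ proves the second. ∎

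## 3 Guarantees in arbitrary dimension

Let $C^\circ$ be the parity copula with $V_1=\dots=V_d$. For $d=3$, it is the cross-product copula. In general, it is the maximizer of Blier-Wong and Chen for symmetric marginals, with equal weights on all even sign patterns.

For ordered $\boldsymbol p$, put $\nu_j=\mathbb E\prod_{i\ge j}(I_i-a_i)$ under $C^\circ$. Then $\nu_d=0$ and $\nu_j=a_j(Q_{j+1}-\nu_{j+1})$ for $j<d$. The Cauchy–Schwarz inequality gives $|\nu_j|\le1/4$. By Lemma 3,
$$\kappa_{C^\circ}=\theta p_1\Big(\pi_2^\sigma-\sigma\frac{\nu_2}2\Big),\qquad \frac{\nu_2}2=p_2(Q_3-\nu_3)\ge-\frac{p_2}4.\tag{6}$$
Since $\pi_2^+\ge1/2$ and $\pi_2^-\ge p_d$, it follows that
$$\kappa_{C^\circ}\ge\tfrac38\theta k,\qquad\text{where } k:=\begin{cases}p_1,&\sigma=+1,\\ p_1p_d,&\sigma=-1.\end{cases}\tag{7}$$

Our impossibility results for single copulas come from two competing constraints.

**Lemma 4.** Suppose that $\gamma(C)\ge\rho\theta$ with $\rho\ge0$. Let $a\in(0,1]$ and $I_i=\mathbf 1_{\{V_i\le a\}}$. Then
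$$\mathbb E\prod_iI_i+\mathbb E\prod_i(I_i-a)\ge4\rho K^+(\tfrac a2,\dots,\tfrac a2)\tag{8}$$
and, for every $j$,
$$1+(1-a)^{d-1}-\mathbb E\prod_{i\ne j}(I_i-a)\ge2\rho\limsup_{q\downarrow0}\frac{K^+(q,\frac a2,\dots,\frac a2)}q.\tag{9}$$

*Proof.* Lemmas 1 and 3 give (8). For (9), apply them with $p_j=q$ and $p_i=a/2$ for $i\ne j$. The upper bound in Lemma 3 becomes
$$\mathbb E\Big[\mathbf 1_{\{V_j\le2q\}}\Big(\prod_{i\ne j}I_i+\prod_{i\ne j}(I_i-a)\Big)\Big]-2q\,\mathbb E\prod_{i\ne j}(I_i-a).$$
The sum in parentheses is at most $1+(1-a)^{d-1}$. Divide by $2q$ and let $q\downarrow0$. ∎

Constraint (8) requires the $V_i$ to be small together. Constraint (9) penalizes that same dependence.

**Theorem 1.** For $d\ge4$,
$$2^{2-d}\Big(1-\frac1{2(d-2)(d-3)}\Big)\le\gamma(C^\circ)\le\gamma_d\le2^{2-d}\Big(1-\frac1{2(d+7)^2}\Big).$$
In particular, $1-2^{d-2}\gamma_d\sim1/(2d^2)$ as $d\to\infty$.

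Thus $C^\circ$ is optimal both in the leading term and in the first correction.

## 4 The sharp guarantee for the trivariate product

In dimension three, the two constraints of Lemma 4 determine the answer exactly. Define
$$R(a)=\frac{2-5a+5a^2-2a^3}{4-8a+5a^2-2a^3},\qquad \gamma_*=\min_{0\le a\le2/3}R(a)=0.448686\ldots.$$
The denominator is positive on $[0,2/3]$. On this interval, $R'$ has the sign of the increasing function $12a^3-27a^2+20a-4$. The minimum is therefore attained at its root $a=0.31561\ldots$.

To construct an optimal copula, put $\varepsilon=1-2\gamma_*=0.102626\ldots$ and, for $a\in[0,1]$,
$$\varphi(a)=a(1-a)-\varepsilon\big(1+(1-a)^2\big),\qquad \Lambda(a)=\max_{0\le x\le a}\varphi(x)_+.$$
The parabola $\varphi$ has maximum $w=\frac1{4(1+\varepsilon)}-\varepsilon=0.12410\ldots$, attained at $0.546\ldots<5/8$. Wherever $\varphi\ge0$, we have $(\varphi')^2=4(1+\varepsilon)(w-\varphi)<1$. Hence $0\le\Lambda'\le1$ a.e., and $\Lambda=w$ on $[5/8,1]$.

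Take independent variables $Z,Z',W$ on $[0,1]$, where $Z$ has cdf $\Lambda/w$, $Z'$ is uniform on $[5/8,1]$, and $W$ has density
$$\frac{1-\Lambda'-\frac{16w}3\mathbf 1_{[5/8,1]}}{1-3w}.$$
This density is nonnegative because $16w/3<1$. Using an independent draw, set
$$\boldsymbol V=\begin{cases}(Z,Z',Z'),\ (Z',Z,Z')\text{ or }(Z',Z',Z),&\text{each with probability }w,\\ (W,W,W),&\text{with probability }1-3w.\end{cases}\tag{10}$$
The vector $\boldsymbol V$ is exchangeable and has uniform marginals. Let $C^*$ be its parity copula.

**Theorem 2.** We have $\gamma_3=\gamma(C^*)=\gamma_*$. That is,
$$\mu_{C^*}(\boldsymbol F)\ge\gamma_*M(\boldsymbol F)\quad\text{for all }\boldsymbol F\in\mathcal F_3,$$
and no copula satisfies this inequality with a larger constant.

The off-diagonal part of (10) lowers the pairwise covariances enough to meet (9). It never places exactly two coordinates below a threshold, which minimizes the resulting loss in (8).

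The proof uses the following bounds for three events.

**Lemma 5.** Let $(a,b,c)=2\boldsymbol p$ with $0<a\le b\le c\le1$. Then
$$8K^+(\boldsymbol p)\le2abc+2a(2-a-b-c)_+,\qquad 8K^-(\boldsymbol p)\le2a(b+c-bc)-a^2.$$
The first bound is an equality if $a+b+c\le2$.

*Proof.* Put $t=\mathbb P(A_1\cap A_2\cap A_3)$ and $x_{ij}=\mathbb P(A_i\cap A_j)$. Then
$$\mathbb E[\xi_1\xi_2\xi_3]=t-p_1x_{23}-p_2x_{13}-p_3x_{12}+2p_1p_2p_3.\tag{11}$$
The first bound follows from $x_{ij}\ge t$ and $0\le t\le p_1$. In the stated case, it is attained when $A_1=A_2\cap A_3$.

For the second bound, let $z_3=\frac12(p_1+p_2-p_3)_+$, $z_2=p_1-z_3$ and $z_1=p_3-p_1+z_3$. These numbers are nonnegative and satisfy
$$z_2+z_3=p_1,\quad z_1+z_3\ge p_2,\quad z_1+z_2=p_3,\quad \sum_iz_i\ge\sum_ip_i-1.$$
Checking each possible value of the three indicators and taking expectations gives
$$p_1x_{23}+p_2x_{13}+p_3x_{12}-t\le\sum_iz_ip_i=p_1(p_2+p_3)-p_1^2+\tfrac12\big(p_1^2-(p_3-p_2)^2\big)_+.$$
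Bound the last term by $p_1^2/2$ and use (11). ∎

**Proposition 1.** For $d=3$, we have $\gamma(C^\circ)=(3-\sqrt2)/4$.

*Proof.* Here $\nu_2=b(1-c)\ge0$. By (6) and Lemma 2, $\kappa_{C^\circ}\ge K^-/2$ when $\sigma=-1$. When $\sigma=+1$,
$$\frac{\kappa_{C^\circ}}{K^+}\ge\frac12\Big(1-\frac{b(1-c)}{1+(1-b)(1-c)}\Big).$$
The subtracted fraction decreases in $c$. Its maximum over $b\le c$ is $(\sqrt2-1)/2$, attained at $b=c=2-\sqrt2$. At these values, Lemma 5 shows that the inequality becomes an equality as $a\downarrow0$. ∎

## 5 Finite families of copulas

One might hope to approach $M(\boldsymbol F)$ by preparing many copulas and selecting the best after seeing $\boldsymbol F$. The next theorem gives the exact limit of this approach.

**Theorem 3.** Let $d\ge3$ and $\eta>0$.

1. For every finite family $\mathcal C$ of copulas, there is $\boldsymbol F\in\mathcal F_d$ with positive densities on $\mathbb R$ that satisfies the even-parity condition, so that $M(\boldsymbol F)=B(\boldsymbol F)$, and for which
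$$\max_{C\in\mathcal C}\mu_C(\boldsymbol F)<(2^{2-d}+\eta)M(\boldsymbol F).$$
2. There is a finite family $\mathcal C$ with $\gamma(\mathcal C)\ge2^{2-d}-\eta$.

The obstruction arises because each marginal tail is shared by $2^{d-2}$ even corners of the unit cube. The marginals can favour a different corner at each of many probability scales, and no finite family anticipates all these choices.

## 6 Application to coskewness bounds

Let $\boldsymbol F\in\mathcal F_3$ have unit variances, and let $\underline S$ and $\overline S$ be the minimal and maximal coskewness. The universal bound can exceed $\overline S$ by an arbitrarily large factor. For example, take three standardized copies of the law of $p-\mathbf 1_A$, where $\mathbb P(A)=p\le1/2$. Before standardization, $B\ge p(1-p)^3$, whereas Lemma 2 gives $M=K^-(p,p,p)\le2p^2$.

An equally explicit expression is always accurate within a constant factor. Define
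$$T^\pm=\frac14\int_0^{1/2}\Big[\prod_{i=1}^3\big(F_i^{-1}(1-u)-F_i^{-1}(u)\big)\pm\prod_{i=1}^3\big(F_i^{-1}(1-u)+F_i^{-1}(u)\big)\Big]\mathrm du.$$

**Corollary 1.** For all standardized marginals with finite third moments,
$$T^+\le\overline S\le\frac4{3-\sqrt2}\,T^+,\qquad T^-\le-\underline S\le\frac4{3-\sqrt2}\,T^-.$$
The constant $4/(3-\sqrt2)=2.522\ldots$ cannot be reduced.

*Proof.* Averaging over the four even sign patterns gives $\mu_{C^\circ}(\boldsymbol F)=T^+$. Apply Proposition 1. Reflecting one marginal exchanges $T^+$ and $T^-$. ∎

No density or parity condition is needed, so the corollary also applies to discrete marginals.

## 7 Conclusion

For centred marginals with finite $d$th moments, one copula can always capture a positive fraction of the maximal expected product. We have found the best fraction for coskewness, its second-order behaviour in high dimensions, and the exact limit for finite families in every dimension. The exact value of $\gamma_d$ for $d\ge4$ remains open.

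## Appendix A. Omitted proofs

### Proof of Theorem 1

**Lower bound.** We compare (6) with the first bound of Lemma 2.

Suppose that $\sigma=-1$. By (5), $\pi_3^--y_3^-\ge p_3\pi_4^+\ge p_3/2$. Therefore
$$\pi_2^-+\frac{\nu_2}2-\big[(1-p_2)y_3^-+p_2\pi_3^+\big]=(1-p_2)(\pi_3^--y_3^-)+\frac{\nu_2}2\ge\frac{p_3-p_2}4\ge0,$$
and $\kappa_{C^\circ}\ge\theta K^-$.

Suppose that $\sigma=+1$, and put $x=2p_3$. We have
$$Q_3-\nu_3=(1-2x)Q_4+x\nu_4\le(1-2x)Q_4+\frac x4\le\Big(1-\frac x2\Big)\frac{1+(1-x)Q_4}2.$$
The last inequality is affine in $Q_4\in[0,1]$ and holds at both endpoints. Its right-hand side equals $(1-p_3)\pi_3^+$. Hence $\nu_2/2\le p_2(1-p_2)\pi_3^+$, and
$$\pi_2^+-\frac{\nu_2}2\ge(1-p_2)^2\pi_3^++p_2\pi_3^-.$$

Let $t=p_2/(1-p_2)$ and $n=\binom{d-2}2$. Counting only the outcomes with zero or two occurrences gives $\pi_3^+\ge y_3^+(1+nt^2)$. Since $t-nt^2\le1/(4n)$,
$$(1-p_2)\pi_3^+\ge\frac{1+nt^2}{1+t}\,y_3^+\ge\Big(1-\frac1{4n}\Big)y_3^+.$$
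Thus $\kappa_{C^\circ}\ge\theta(1-\frac1{4n})K^+$. Lemma 1 gives the lower bound.

**Upper bound.** Suppose that $\gamma(C)\ge\rho\theta$ with $0\le\rho\le1$. It suffices to show that $1-\rho\ge1/(2(d+7)^2)$.

Use the notation of Lemma 4, and put $p=a/2$ and $\tau=\mathbb E\prod_iI_i$. The variables $I_i$ and $I_i-a$ have modulus at most one and $L^1$ norm at most $2a$. Telescoping therefore gives
$$\Big|\mathbb E\prod_{i\in J}(I_i-a)-\mathbb E\prod_{i\in J}I_i\Big|\le2da^2\qquad(|J|\ge2).\tag{12}$$
Identical events show that $K^+(p,\dots,p)\ge p(1-p)^d-p^d\ge\frac a2(1-da)$. By (8) and (12), $\tau\ge\rho a-2da^2$. Applying (12) again gives
$$\mathbb E\prod_{i\ge2}(I_i-a)\ge\rho a-4da^2.$$

For small $q$, take $A_2,\dots,A_d$ independent and $A_1$ inside their intersection. This shows that $K^+(q,p,\dots,p)\ge q(1-p)^{d-1}$. Hence (9) yields
$$1+(1-a)^{d-1}+4da^2\ge\rho z,\qquad z:=a+2(1-a/2)^{d-1}\le2.$$
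The second derivative of $(1-x)^{d-1}$ is at most $(d-1)(d-2)$ on $[0,1]$, so
$$1+(1-a)^{d-1}-2(1-a/2)^{d-1}\le\tfrac14(d-1)(d-2)a^2.$$
Consequently,
$$2(1-\rho)\ge(1-\rho)z\ge a-\tfrac14(d^2+13d+2)a^2.$$
Choose $a=2/(d^2+13d+2)$ and use $d^2+13d+2\le(d+7)^2$. ∎

### Proof of Theorem 2

**Upper bound.** Suppose that $\gamma(C)\ge\gamma\ge0$, and fix $a\in(0,2/3]$. Let $x$ be the average of the three probabilities $\mathbb P(V_i\le a,V_j\le a)$ with $i<j$. Since $\mathbb E[I_1I_2I_3]\le x$, Lemmas 4 and 5 with $\rho=2\gamma$ give
$$(2-3a)x+2a^3\ge2\gamma a(2-3a+a^2),\qquad x-a^2\le(1-2\gamma)(2-2a+a^2).$$
Eliminating $x$ gives $\gamma\le R(a)$. Thus $\gamma_3\le\gamma_*$.

**Properties of the construction.** Put $\omega(c)=\mathbb P(Z'>c)=\min\{1,\frac83(1-c)\}$. We claim that, on $[0,1]$,
$$(1-a)\Lambda(a)\le\gamma_*a^2,\quad \Lambda(a)\le\tfrac32\gamma_*a^2,\quad \Lambda(a)\le0.26a,\quad \varphi(a)\le\Lambda(a)\omega(a).\tag{13}$$
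For $a\le2/3$,
$$\gamma_*a^2-(1-a)\varphi(a)=(4-8a+5a^2-2a^3)(R(a)-\gamma_*)\ge0.$$
The function $\gamma_*a^2/(1-a)$ is nonnegative and increasing, and $\varphi$ peaks before $2/3$. This proves the first inequality.

Next, $\varphi(a)=(1+2\varepsilon)a-(1+\varepsilon)a^2-2\varepsilon$ lies below each of $\frac32\gamma_*a^2$, $0.26a$ and $\frac83w(1-a)$, because the corresponding discriminants are negative:
$$\begin{aligned}(1+2\varepsilon)^2&<1.455<8\varepsilon(1+\varepsilon+\tfrac32\gamma_*),\\ (0.74+2\varepsilon)^2&<0.9<8\varepsilon(1+\varepsilon),\\ (1-\tfrac83w)^2&<0.45<4\varepsilon(1+\varepsilon).\end{aligned}$$
The first two comparisons pass to $\Lambda$ by monotonicity. The third gives $\varphi\le\Lambda\omega$ on $[5/8,1]$, and this inequality is immediate on $[0,5/8]$. This proves (13).

For $b\le c$, construction (10) gives
$$D(b,c):=\mathbb P(V_1\le b,V_2>c)=\Lambda(b)\omega(c).$$
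We have
$$D(b,c)\ge D_0(b,c):=b(1-c)-\varepsilon\big(1+(1-b)(1-c)\big).\tag{14}$$
Indeed, $D-D_0$ is concave in $c\in[b,1]$. It is nonnegative at $c=b$ by (13), and it equals $\varepsilon$ at $c=1$.

Now let $(a,b,c)=2\boldsymbol p$. By exchangeability, we may assume that $a\le b\le c$. The largest coordinate of $\boldsymbol V$ always occurs at least twice, so
$$\mathbb P(V_1\le a,V_2\le b,V_3\le c)=\mathbb P(V_1\le a,V_2\le b)=a-D(a,b).$$
Lemma 3 and the expansion (11) give
$$8\kappa_{C^*}=\begin{cases}a(2-2b-c+2bc)+aD(b,c)-\Delta,&\sigma=+1,\\ a(2b+c-2bc)-aD(b,c)-\Lambda(a)h,&\sigma=-1,\end{cases}$$
where
$$\Delta=\Lambda(a)\big[(2-c)\omega(b)-b\omega(c)\big],\qquad h=b\omega(c)+c\omega(b).$$
We verify $\kappa_{C^*}\ge\gamma_*K^\sigma$ in three cases.

**Case 1: $\sigma=+1$ and $a+b+c\le2$.** By Lemma 5 and $2\gamma_*=1-\varepsilon$,
$$8(\kappa_{C^*}-\gamma_*K^+)=a\big(D(b,c)-D_0(b,c)\big)+2\gamma_*a^2-\Delta.$$
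The function $\Delta$ is convex in $c\in[b,1]$. Evaluating it at the endpoints and using (13) gives
$$\Delta\le\Lambda(a)\max\{2(1-a),1\}\le2\gamma_*a^2.$$
Together with (14), this proves the case.

**Case 2: $\sigma=+1$ and $a+b+c>2$.** By (13),
$$\Delta\le0.26a(2-c)\cdot\tfrac83(1-b)\le a(2-c)(1-b).$$
Hence $8\kappa_{C^*}\ge abc\ge8\gamma_*K^+$, by Lemma 5.

**Case 3: $\sigma=-1$.** Put $\ell=\Lambda(a)/a$. Lemma 5 gives
$$\frac8a(\kappa_{C^*}-\gamma_*K^-)\ge b(1-c)+\varepsilon(b+c-bc)+\gamma_*a-\Lambda(b)\omega(c)-\ell h.$$
By (13), $\gamma_*a\ge2\ell/3$, $\ell\le0.26$ and $\Lambda(b)\le0.26b$. Since $\varepsilon>0.1$, the right-hand side is at least
$$\Theta(b,c):=b(1-c)+0.1(b+c-bc)-0.26\big[b\omega(c)+(h-\tfrac23)_+\big].$$
The lines $b=5/8$ and $c=5/8$ divide $[0,1]^2$ into four rectangles. On each rectangle, $\Theta$ is concave in each variable separately, so its minimum is attained at a vertex. The nine vertex values, rounded down, are as follows.

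| | $c=0$ | $c=5/8$ | $c=1$ |
|---|---|---|---|
| $b=0$ | $0$ | $0.062$ | $0.013$ |
| $b=5/8$ | $0.525$ | $0.006$ | $0.013$ |
| $b=1$ | $0.753$ | $0.128$ | $0.100$ |

Thus $\Theta\ge0$. Lemma 1 now gives $\gamma(C^*)\ge\gamma_*$. ∎

### Proof of Theorem 3

All implied constants depend only on $d$.

**Part 1.** Fix an integer $L>|\mathcal C|/\eta^2$ and a number $\delta\in(0,1/2)$, which will be small in terms of $L$ and $d$. Put $q_l=\delta^l$ for $1\le l\le L$.

Choose $\boldsymbol s^1,\dots,\boldsymbol s^L$ independently and uniformly from $E_d$. Let $A_i^l$ be the tail event with sign $s_i^l$ and probability $q_l$, and set
$$\zeta_l(C)=\frac1{q_l}\,\mathbb P_C\Big(\bigcap_iA_i^l\Big)\in[0,1].$$
The $2^{d-1}$ possible intersections at level $l$ are disjoint and lie in $\{V_1\le2q_l\}$. Hence $\zeta_l(C)$ has mean at most $\theta$. By Chebyshev's inequality, $\sum_l\zeta_l(C)$ exceeds $(\theta+\eta/2)L$ with probability at most $1/(\eta^2L)$. We may therefore fix the signs so that
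$$\sum_l\zeta_l(C)\le(\theta+\eta/2)L\quad\text{for all }C\in\mathcal C.\tag{15}$$

Let $\boldsymbol X=q_l^{-1/d}\boldsymbol s^l$ with probability $q_l$, for each $l$. On the remaining event, draw $\boldsymbol X$ from $E_d$ with weights
$$2^{1-d}(1+\boldsymbol m\cdot\boldsymbol s),\qquad \boldsymbol m=-\frac{\sum_lq_l^{1-1/d}\boldsymbol s^l}{1-\sum_lq_l}.$$
For small $\delta$, these weights are positive. They sum to one and have mean $\boldsymbol m$, because the coordinates of a uniform element of $E_d$ are centred and orthonormal. Thus $\boldsymbol X$ is centred. Its coordinates have equal moduli and a positive product, so its marginals satisfy
$$M(\boldsymbol F)=B(\boldsymbol F)=\mathbb E|X_1|^d\in[L,L+1].$$

Put $Z_i=\sum_ls_i^lq_l^{-1/d}\mathbf 1_{A_i^l}$. The quantile function $F_i^{-1}$ equals $s_i^lq_l^{-1/d}$ on an interval of length $q_l$, whose distance from the corresponding endpoint of $(0,1)$ is at most $2\delta q_l$. Outside these intervals it has modulus one. Therefore
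$$\|F_i^{-1}(U_i)-Z_i\|_d\le1+L(4\delta)^{1/d}.$$
In the expansion of $\mathbb E_C\prod_iZ_i$, a term with levels $l_1,\dots,l_d$ that are not all equal has modulus at most $(\min_iq_{l_i})\prod_iq_{l_i}^{-1/d}\le\delta^{1/d}$. Hence
$$\mathbb E_C\prod_iZ_i\le\sum_l\zeta_l(C)+L^d\delta^{1/d}.$$
For small $\delta$, (2) and (15) give
$$\max_{C\in\mathcal C}\mu_C(\boldsymbol F)\le(\theta+\eta/2)L+O(L^{1-1/d}).$$
For large $L$, this is strictly less than $(\theta+\eta)M(\boldsymbol F)$.

Finally, multiply all coordinates of $\boldsymbol X$ by one independent lognormal variable that is close to $1$ in $L^d$. The marginal quantile functions move arbitrarily little in $L^d$, so (2) preserves the strict inequality. Each $X_i$ is nonzero and takes both signs, so the new marginals admit densities that are positive on $\mathbb R$. The new vector is still centred, with equal moduli and a positive product. It attains $B$, and the theorem recalled in Section 2.1 gives the even-parity condition.

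**Part 2.** For a copula $C$ and $\delta\in(0,1/2)$, define a copula $C_\delta$ as follows.

- With probability $2\delta$, draw $\boldsymbol U$ from $C^\circ$ conditioned on $V_1\le2\delta$.
- Otherwise, set $U_i=\delta+(1-2\delta)U_i'$, where $\boldsymbol U'\sim\theta C+(1-\theta)\Pi$ and $\Pi$ is the independence copula.

Fix $(\boldsymbol s,\boldsymbol p)$, relabel so that $p_1\le\dots\le p_d$, and let $k$ be as in (7). For every copula, expanding the product gives
$$\mathbb E\prod_{i\in J}\xi_i=\mathbb P\Big(\bigcap_{i\in J}A_i\Big)+O(p_{\min J}\,p_d)\qquad(|J|\ge2).\tag{16}$$
The first component of $C_\delta$ has mass $2\delta$, and the contraction in the second moves each coordinate by at most $\delta$. Since independence contributes zero,
$$\mathbb E_{C_\delta}\prod_{i\in J}\xi_i=\theta\,\mathbb E_C\prod_{i\in J}\xi_i+O(\delta)\qquad(J\ne\emptyset).\tag{17}$$
We establish three estimates.

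*(a) For all $(\boldsymbol s,\boldsymbol p)$, we have $\kappa_{C_\delta}\ge\theta\kappa_C-O(k)$.*

For $\sigma=+1$, both terms are $O(p_1)$. For $\sigma=-1$, the first component gives no mass to $\bigcap_iA_i$, and contraction towards $1/2$ cannot move a point into this set. Thus $\mathbb P_{C_\delta}(\bigcap_iA_i)\le\theta\,\mathbb P_C(\bigcap_iA_i)+\prod_ip_i$, and (16) applies.

*(b) If neither $p_1$ nor $p_d$ lies in $(\delta,\delta^{1/3})$, then $\kappa_{C_\delta}\ge\theta\kappa_C-O(\delta^{1/3}k)$.*

If $p_1\ge\delta^{1/3}$, this follows from (17). Suppose that $p_1\le\delta$. Then $A_1$ occurs a.s. only in the first component. Given $A_1$, the set of indices $i\ge2$ for which $A_i$ fails is uniform over the $2^{d-2}$ sets $J$ with $(-1)^{|J|}=\sigma$. Hence
$$\mathbb E_{C_\delta}[\sigma Y\mid A_1]=\theta\pi_2^\sigma\ge\theta y_2^\sigma\ge\theta\,\mathbb E_C[\sigma Y\mid A_1].\tag{18}$$
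By (4), it remains to show that
$$\sigma\big(\mathbb E_{C_\delta}Y-\theta\,\mathbb E_CY\big)\le O(\delta^{1/3}k/p_1).$$
If $\sigma=+1$ or $p_d\ge\delta^{1/3}$, use (17). Otherwise $\sigma=-1$ and $p_d\le\delta$. In that case,
$$\mathbb P_{C_\delta}\Big(\bigcap_{i\ge2}A_i\Big)=\theta p_2\ge\theta\,\mathbb P_C\Big(\bigcap_{i\ge2}A_i\Big),$$
and the error in (16) is $O(p_2p_d)=O(\delta p_d)$.

*(c) If $\|C-C'\|_\infty\le\beta$, then $|\kappa_{C_\delta}-\kappa_{C'_\delta}|=O(\beta\delta^{-2}k)$.*

If $p_1>\delta$, the difference is $O(\beta)$ and $k\ge\delta^2$. If $p_1\le\delta<p_d$, it is $O(\beta p_1)$ by (4) and the equality in (18), and $k\ge\delta p_1$. If $p_d\le\delta$, it is zero.

To finish, take $L\ge2$ and $\delta_l=L^{-3^l}$ for $1\le l\le L$. Put $\widehat C=\frac1L\sum_lC_{\delta_l}$. The intervals $(\delta_l,\delta_l^{1/3})$ are disjoint, so (b) applies to all but at most two indices. Using (a) for those indices gives
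$$\kappa_{\widehat C}\ge\theta\kappa_C-O(k/L).$$
Copulas are uniformly Lipschitz, so they admit a finite net $\mathcal N$ of radius $\delta_L^2/L$ in the supremum norm. By (c), for every copula $C$ there is $C'\in\mathcal N$ with $\kappa_{\widehat{C'}}\ge\theta\kappa_C-O(k/L)$ at every $(\boldsymbol s,\boldsymbol p)$.

By (3) and (7), $\int k\,\mathrm d\lambda_{\boldsymbol F}\le\frac8{3\theta}M(\boldsymbol F)$. Integrating the preceding inequality and taking the supremum over $C$ therefore gives
$$\max_{C'\in\mathcal N}\mu_{\widehat{C'}}(\boldsymbol F)\ge\big(\theta-O(1/L)\big)M(\boldsymbol F)\quad\text{for all }\boldsymbol F\in\mathcal F_d.$$
Choosing $L$ large completes the proof. ∎
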